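# THE NUMBER OF SAMPLES NEEDED FOR SPARSITY WITH RESPECT TO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen, DeVore, Foucart and Rauhut modeled a function of $d$ variables by concentrating its Fourier coefficients on an unknown centered box of at most $s$ frequencies. They announced a recovery guarantee from order $s\ln^4(s)\ln(d)$ samples. We show that $Cs\ln(d+\ln s)$ samples, taken on a union of random lattices, recover every function in the Fourier algebra with at most four times the error of its best box approximation. Conversely, once $s$ exceeds an absolute constant, every deterministic method with this guarantee needs $cs\ln d$ samples, even if it is adaptive. The exact order is therefore $s\ln d$ for such $s$ up to $2^d$. For the class of functions with box approximation rate $s^{-r}$, the minimal error from $m\le 2^d$ samples has the order $\min\{1,(\ln(d)/m)^r\}$, with constants depending only on $r$.

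**Keywords—** High-dimensional approximation, structured sparsity, Fourier algebra, instance optimality, rank-1 lattices, lower bounds.

## 1. INTRODUCTION

In learning and in simulation, a function of many variables often varies quickly in a few directions and slowly in the others. Usually the sampling points have to be fixed before one knows which directions matter. This paper determines the cost of that ignorance in the model of Cohen, DeVore, Foucart and Rauhut [6].

Let $f:[0,1]^d\to\mathbb C$ be periodic with Fourier coefficients $c_k(f)$, and suppose that it belongs to the Fourier algebra $A_1$, that is,
$$\|f\|_{A_1}:=\sum_{k\in\mathbb Z^d}|c_k(f)|<\infty .$$
Write $\widetilde\sigma_s(f)$ for the least $A_1$-error of a trigonometric polynomial whose frequencies lie in a centered box with at most $s$ elements. If the best box were known, interpolation on a tensor grid of at most $s$ points would have error at most $2\widetilde\sigma_s(f)$. For an unknown box, the result announced in [6] is that order $s\ln^4(s)\ln(d)$ random points give the error $O(s^{-r})$ on a union $\mathcal A_r$ of anisotropic Fourier algebras.

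We ask how many samples are needed to compute $\widetilde f$ with
$$\|f-\widetilde f\|_{A_1}\le 4\,\widetilde\sigma_s(f)\qquad\text{for all } f\in A_1. \tag{1}$$
The answer is
$$m\asymp s\ln d\qquad\text{for } s_0\le s\le 2^d, \tag{2}$$
where $s_0$ and the implied constants are absolute. Thus all logarithms of $s$ can be removed, while the logarithm of $d$ must multiply $s$. The restriction $s\le2^d$ excludes only sample sizes that are already exponential in $d$. Without it we obtain the upper bound $Cs\ln(d+\ln s)$.

For fixed $d$, Temlyakov [12, 13] constructed $C(d)s$ points that serve all dyadic boxes at once. He proved an analogue of (1) in the uniform norm, with a factor depending on $d$. Recovery under unknown anisotropy from independent random points is studied in [1]. The logarithmic factors in the restricted isometry estimate used in [6] have also been reduced, see [5, 8]. As explained next, no improvement of that estimate can lead to (2).

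## 2. THE BOX MODEL

Throughout, $d\ge2$. A *box* is a set
$$S=\{k\in\mathbb Z^d:\ |k_j|\le n_j,\ j=1,\dots,d\},\qquad n_j\in\mathbb N_0 .$$
Its side lengths are the numbers $2n_j+1$. Direction $j$ is *active* if $n_j\ge1$, and $\kappa(S)$ is the number of active directions. Let $\mathcal M_s$ consist of the boxes with at most $s$ elements, and $\mathcal M_{s,q}$ of the unions of at most $q$ such boxes. Set
$$\widetilde\sigma_{s,q}(f):=\min_{\Lambda\in\mathcal M_{s,q}}\sum_{k\notin\Lambda}|c_k(f)|,\qquad \widetilde\sigma_s:=\widetilde\sigma_{s,1}.$$
Constants $c,C$ are positive and depend only on their subscripts.

The method of [6] treats the coefficients as an arbitrary nearly $s$-sparse vector on the hyperbolic cross $\bigcup_{S\in\mathcal M_s}S$. Let $N$ be the size of this cross. Recovering every vector in $\mathbb C^N$ with $\ell_1$-error at most $K$ times its best $s$-term error takes $c_Ks\ln(eN/s)$ linear measurements [7, Chapter 11]. With $\kappa=\lfloor\log_3s\rfloor$ we have
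$$N\ge 2^\kappa\binom d\kappa,\qquad \#\mathcal M_s\ge\binom d\kappa .$$
For large $s$ and $d\ge\ln^2s$, both $\ln(N/s)$ and $\ln\#\mathcal M_s$ are therefore at least $c\ln(s)\ln(d)$. In this range, unstructured sparse recovery needs at least order $s\ln(s)\ln(d)$ samples.

We will use the structure of boxes, and first reduce the number of their shapes. Let $s\ge3$, and let $S\in\mathcal M_s$ have $\kappa\ge1$ active directions. For each active $j$ put $b_j=\lceil\kappa\log_2(2n_j+1)\rceil$, and replace the side length by the largest odd integer not exceeding $2^{b_j/\kappa}$. The new box contains $S$, has the same active directions, and has at most $2s$ elements. It is determined by the $\kappa$ pairs $(j,b_j)$, where $1\le b_j\le3d\ln s$.

This gives a family $\mathcal R\subset\mathcal M_{2s}$ of boxes with at least one active direction. Every box of $\mathcal M_s$ lies in a member of $\mathcal R$, and
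$$\#\{S\in\mathcal R:\kappa(S)=\kappa\}\le Q^\kappa,\qquad Q:=3d^2\ln s\ge13 . \tag{3}$$

## 3. RECOVERY VIA RANDOM LATTICES

Let $p$ be a prime, and let $z_1,\dots,z_D$ be independent and uniform on $\{0,\dots,p-1\}^d$. We sample at the $m=Dp$ points
$$t_{l,j}=jz_l/p \bmod 1,\qquad l=1,\dots,D,\quad j=0,\dots,p-1,$$
counted with multiplicity, and write $Xf=(f(t_{l,j}))$. Data are measured in the norm
$$\|y\|_*:=\frac1D\sum_{l=1}^D\sum_{b=0}^{p-1}\Big|\frac1p\sum_{j=0}^{p-1}y_{l,j}e^{-2\pi ijb/p}\Big| .$$
Inserting the Fourier series of $f$ gives
$$\|Xf\|_*=\frac1D\sum_{l=1}^D\sum_{b=0}^{p-1}\Big|\sum_{k:\ k\cdot z_l\equiv b \bmod p}c_k(f)\Big|\le\|f\|_{A_1}. \tag{4}$$
The Cauchy–Schwarz inequality and Parseval's identity give
$$\|y\|_*\le\sqrt{p/m}\,\|y\|_2 . \tag{5}$$

We want to reverse (4) on unions of a few boxes. This is a model-based restricted isometry property in $\ell_1$. Its derivation from hashing and its use in decoding follow Berinde et al. [3] and Indyk and Razenshteyn [9], whose measurements are not point samples.

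For lattices, Kämmerer [10] showed that $p=O(s)$ and $D=O(\ln(s/\delta))$ suffice, with probability $1-\delta$, to reconstruct polynomials on one known set of $s$ frequencies of width $O(s)$. A union bound over $\mathcal M_s$ would again cost $s\ln(s)\ln(d)$ samples. We save the logarithm by showing that a lattice behaves badly on a box with $\kappa$ active directions only with probability $e^{-c\kappa}$. Then $O(\ln Q)$ lattices offset the count (3) for every $\kappa$.

For the next three lemmas, fix $v\ge3$, a prime $p>2v$ and two boxes $S,S'\in\mathcal M_v$, possibly equal. Put
$$V=S\cup S',\qquad\kappa=\max\{\kappa(S),\kappa(S')\},\qquad\rho=(19/27)^{1/4}.$$
Two distinct frequencies $a,b$ *collide* under $z$ if $a\cdot z\equiv b\cdot z \bmod p$.

**Lemma 1.** *Let $E\subset S\times S'$ be a set of pairs of distinct frequencies, and let $Z$ count those that collide under a uniformly random $z$. Then*
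$$\mathbb EZ=\#E/p,\qquad \mathbb E|Z-\mathbb EZ|\le56\,\rho^{\kappa/2}v .$$

*Proof.* Let $M_j$ be the larger of the two side lengths in direction $j$. A difference $\delta=a-b$ with $a\in S$, $b\in S'$ satisfies $|\delta_j|<M_j\le v$. A nonzero difference is thus nonzero modulo $p$, which gives the mean. If $\kappa\le5$, the estimate follows from $2\mathbb EZ\le2v^2/p\le v$. Assume now that $\kappa\ge6$.

*Step 1: few pairs have a popular difference.* Let $R(\delta)$ count the pairs in $S\times S'$ with difference $\delta$. Let $\mathcal E(S)$ count the solutions of $a-a'=b-b'$ in $S^4$. For an interval of $M\ge3$ integers this count is $(2M^3+M)/3\le\frac{19}{27}M^3$, and it is multiplicative under Cartesian products.

The sum $\sum_\delta R(\delta)^2$ counts the solutions of $a-a'=b-b'$ with $a,a'\in S$ and $b,b'\in S'$. By the Cauchy–Schwarz inequality,
$$\sum_\delta R(\delta)^2\le\sqrt{\mathcal E(S)\mathcal E(S')}\le\rho^{2\kappa}v^3 .$$
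Call $\delta$ *popular* if $R(\delta)>\rho^\kappa v$. At most $\rho^\kappa v^2$ pairs have a popular difference.

*Step 2: few differences have a common divisor.* Let $J=\{j:3\le M_j\le\sqrt v\}$. Since $\prod_jM_j\le v^2$, at most three of the $M_j$ exceed $\sqrt v$. Hence $u:=\#J\ge\kappa-3$. Relabel so that $J=\{1,\dots,u\}$ and $M_1\le\dots\le M_u$. Call $\delta$ *primitive* if $\gcd(\delta_1,\dots,\delta_u)=1$.

Choose $(a,b)$ uniformly from $S\times S'$. The coordinates of $\delta=a-b$ are independent. Conditioned on the coordinate from the shorter side, $\delta_j$ is uniform on $M_j$ consecutive integers. As $M_j$ is odd, for $j\in J$ and $2\le g\le M_j$ we get
$$\mathbb P(\delta_j=0)\le\frac13,\qquad\mathbb P(g\text{ divides }\delta_j)\le\frac{\lceil M_j/g\rceil}{M_j}\le\min\Big\{\frac23,\frac2g\Big\}.$$
Suppose that $\delta$ is not primitive. Then either $\delta_1=\dots=\delta_{u-1}=0$, or the first nonzero coordinate has an index $i<u$ and some $g$ with $2\le g\le M_i$ divides $\delta_i,\dots,\delta_u$. Using the bound $2/g$ for two of these coordinates and $2/3$ for the others, we bound the probability by
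$$3^{1-u}+\sum_{i=1}^{u-1}3^{1-i}\Big(\frac23\Big)^{u-i-1}\sum_{g\ge2}\frac4{g^2}\le7\Big(\frac23\Big)^{u-2}\le54\rho^\kappa .$$

*Step 3: the other collisions are pairwise independent.* Suppose that two primitive differences satisfy $\delta'\equiv\lambda\delta\bmod p$. For $i,j\in J$, the integer $\delta_i\delta_j'-\delta_j\delta_i'$ is divisible by $p$ and has modulus less than $2v$, so it vanishes. By primitivity, the restrictions of $\delta$ and $\delta'$ to $J$ agree up to sign. Thus $\lambda\equiv\pm1$. All coordinates have modulus less than $v$, so $\delta'=\pm\delta$.

Primitive differences that do not agree up to sign are therefore linearly independent modulo $p$. The corresponding events $\delta\cdot z\equiv0$ are pairwise independent.

Write $Z=Z'+Z''$, where $Z'$ counts the colliding pairs whose difference is primitive and not popular. Group these pairs by $\pm\delta$. Then $Z'$ is a weighted sum of pairwise independent indicators of mean $1/p$. Each weight is at most $2\rho^\kappa v$ and the weights sum to at most $v^2$, so
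$$\operatorname{Var}Z'\le2\rho^\kappa v^3/p\le\rho^\kappa v^2 .$$
Steps 1 and 2 give $\mathbb EZ''\le55\rho^\kappa v^2/p$. Consequently
$$\mathbb E|Z-\mathbb EZ|\le\sqrt{\operatorname{Var}Z'}+2\mathbb EZ''\le56\rho^{\kappa/2}v.\qquad\square$$

Let $G(z)$ be the graph on $V$ that joins $a\in S$ and $b\in S'$ when they collide under $z$. A *ranking* is a bijection $\omega:V\to\{1,\dots,\#V\}$. Call $z$ *good for $\omega$* if, for every $n\le\#V$, the vertices of rank at most $n$ span at most $n\sqrt{n/p}$ edges of $G(z)$. Otherwise call it *bad*.

**Lemma 2.** *Let $L\ge144$ and $p\ge Lv$. For every fixed ranking, $z$ is bad with probability at most $27L^{-1/4}\rho^{\kappa/16}$.*

*Proof.* For a power of two $\nu<4v$, put $x=\nu/p\le4/L\le1/36$. Let $Z_\nu$ count the colliding pairs in $S\times S'$ whose ranks are both at most $\nu$. Then
$$\mathbb EZ_\nu\le px^2\le px^{3/2}/6 .$$
If the condition for goodness fails at $n$, then $Z_\nu>px^{3/2}/3$ for the power of two with $n\le\nu<2n$.

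We apply Markov's inequality to $Z_\nu$, and also to $|Z_\nu-\mathbb EZ_\nu|$ using Lemma 1. This gives
$$\mathbb P(Z_\nu>px^{3/2}/3)\le3\min\{x^{1/2},\,\rho^{\kappa/2}x^{-3/2}\}\le3x^{1/4}\rho^{\kappa/16},$$
where the last step takes a geometric mean with weights $7/8$ and $1/8$. Summing the geometric series over $\nu$ proves the claim. $\square$

Next we combine the lattices. After each one we move the frequencies that caused collisions toward the front of the ranking, which can happen to a given frequency only rarely. The doubly exponential progress is familiar from multilevel hashing [4]. Controlling Fourier collisions on average over the hash functions is also the theme of Kapralov's work [11].

**Lemma 3.** *For $0<\tau<1$ there is $L=L(\tau)\ge144$ with the following property. Let $p\ge Lv$ and $D\ge9\tau^{-1}\ln\log_2p$. With probability at least $1-\rho^{\kappa\tau D/48}$ there are sets $W_1,\dots,W_D\subset V$ such that $W_l$ meets every edge of $G(z_l)$, and each $a\in V$ lies in at most $\tau D$ of them.*

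*Proof.* Choose $L$ so large that
$$\lambda:=\log_2(L/2)\ge18/\tau,\qquad 27L^{-1/4}\le2^{-3/\tau}.$$
Start with any ranking and process $z_1,\dots,z_D$ in turn. Let $\omega$ be the ranking before round $l$.

If $z_l$ is bad for $\omega$, set $W_l=V$ and keep the ranking.

If $z_l$ is good, let $W_l$ consist of the vertices that have a neighbor of smaller rank in $G(z_l)$. This set meets every edge. It has at most $n\sqrt{n/p}$ elements of rank at most $n$, because each of them is the later endpoint of a different edge among the first $n$ vertices. List both $W_l$ and $V$ in the order $\omega$. Take entries from the two lists alternately, continuing with $V$ when $W_l$ is exhausted, and keep only first occurrences. The resulting ranking $\omega'$ satisfies
$$\omega'(a)\le2\omega(a)\quad(a\in V),\qquad\omega'(a)\le2\omega(a)\sqrt{\omega(a)/p}\quad(a\in W_l). \tag{6}$$

Define the height of $a$ as $h=\log_2(p/\omega(a))$. Since $\#V\le2v$, heights always lie in $[\lambda,\log_2p]$. By (6), the new height after a good round satisfies
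$$h'\ge h-1\ge(1-1/\lambda)h,$$
and for $a\in W_l$ it satisfies
$$h'\ge\tfrac32h-1\ge\tfrac32(1-1/\lambda)h .$$
If $a$ lies in $W_l$ in $w$ good rounds, it follows that
$$\log_2p\ge(3/2)^w(1-1/\lambda)^D\ge e^{w/3-2D/\lambda}.$$
Hence $w\le3\ln\log_2p+6D/\lambda\le2\tau D/3$.

It remains to count the bad rounds. The ranking before round $l$ depends only on $z_1,\dots,z_{l-1}$. By Lemma 2, round $l$ is bad with conditional probability at most $\beta:=2^{-3/\tau}\rho^{\kappa/16}$. The probability of at least $\tau D/3$ bad rounds is therefore at most $2^D\beta^{\tau D/3}=\rho^{\kappa\tau D/48}$. $\square$

**Proposition 4.** *Let $q\ge1$ and $s\ge3$. There are a prime $p\le C_qs$ and an integer $D\le C_q\ln(d+\ln s)$ such that, with probability at least $2/3$,*
$$\|Xg\|_*\ge\tfrac23\|g\|_{A_1} \tag{7}$$
*for all $g$ whose frequencies lie in some member of $\mathcal M_{s,2q}$.*

*Proof.* Put $\tau=1/(24q^2)$ and $v=2s$, and take $L=L(\tau)$. By Bertrand's postulate there is a prime $p\in[Lv,2Lv]$. Let $D$ be the least integer with
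$$D\ge9\tau^{-1}\ln\log_2p,\qquad\rho^{\tau D/48}\le Q^{-3}.$$
Then $D\le C_q\ln(d+\ln s)$. By (3), at most $4Q^{2\kappa}$ pairs $(S,S')\in\mathcal R^2$ have $\max\{\kappa(S),\kappa(S')\}=\kappa$. The conclusion of Lemma 3 therefore holds for all pairs, except with probability at most
$$\sum_{\kappa\ge1}4Q^{2\kappa}Q^{-3\kappa}=\frac4{Q-1}\le\frac13 .$$

Suppose that it holds for all pairs. The frequencies of $g$ lie in a union $\Lambda$ of at most $2q$ members of $\mathcal R$. Let $W_l$ be the union of the sets given by Lemma 3 for the at most $4q^2$ ordered pairs of these boxes, equal pairs included. The map $k\mapsto k\cdot z_l\bmod p$ is injective on $\Lambda\setminus W_l$. By the triangle inequality,
$$\sum_{b=0}^{p-1}\Big|\sum_{k\cdot z_l\equiv b}c_k(g)\Big|\ge\sum_{k\notin W_l}|c_k(g)|-\sum_{k\in W_l}|c_k(g)|=\|g\|_{A_1}-2\sum_{k\in W_l}|c_k(g)| .$$
Each $k$ lies in at most $4q^2\tau D=D/6$ of the sets $W_l$. Averaging over $l$ gives (7). $\square$

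Fix lattices for which (7) holds. Given data $y=Xf+\xi$, let $\widetilde f$ solve
$$\min_g\|y-Xg\|_*\quad\text{subject to}\quad\operatorname{supp}(c_k(g))\subset\Lambda\ \text{ for some }\Lambda\in\mathcal M_{s,q}.$$
For $q=1$ this amounts to $\#\mathcal M_s\le N$ convex problems, each with at most $s$ complex unknowns.

Let $g$ be a partial Fourier sum of $f$ that attains $\widetilde\sigma_{s,q}(f)$. From (7), minimality and (4),
$$\|\widetilde f-g\|_{A_1}\le\tfrac32\|X\widetilde f-Xg\|_*\le3\|y-Xg\|_*\le3\widetilde\sigma_{s,q}(f)+3\|\xi\|_* .$$
Together with (5), this proves
$$\|f-\widetilde f\|_{A_1}\le4\,\widetilde\sigma_{s,q}(f)+3\sqrt{p/m}\,\|\xi\|_2 . \tag{8}$$

## 4. FUNCTIONS THAT THE SAMPLES MISS

For the lower bound we place a bump in a region without sampling points. The region comes from the pigeonhole argument that Aistleitner, Hinrichs and Rudolf [2] used for empty boxes. It constrains at most three coordinates, so the bump has small box approximation errors.

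**Lemma 5.** *Given at most $m$ points, put $n=\lfloor2m/\ln d\rfloor+1$. There is a smooth periodic function $F$ with $\|F\|_\infty=1$ that vanishes at these points and depends only on $x_1$ and at most two other variables. For all $\beta\ge0$, $r>0$ and $s\ge1$ it satisfies*
$$\sum_k|c_k(F)|\Big(1+\frac{|k_1|}n\Big)^\beta\prod_{j\ge2}(1+|k_j|)^\beta\le C_\beta, \tag{9}$$
$$\widetilde\sigma_s(F)\le C_r(n/s)^r. \tag{10}$$

*Proof.* Fix $\psi\in C^\infty(\mathbb R)$ supported in $(0,1)$ with $\|\psi\|_\infty=1$. For $I=[a/\nu,(a+1)/\nu)\subset[0,1)$, let $\psi_I$ be the 1-periodization of $\psi(\nu x-a)$. Its $k$th Fourier coefficient has modulus $|\widehat\psi(k/\nu)|/\nu$. The rapid decay of $\widehat\psi$ gives
$$\sum_{k\in\mathbb Z}|c_k(\psi_I)|(1+|k|/\nu)^\beta\le C_\beta . \tag{11}$$

Reduce the points modulo 1. Some interval $I=[a/n,(a+1)/n)$ contains the first coordinate of only $\mu\le m/n<\frac12\ln d$ points. If $\mu=0$, take $F(x)=\psi_I(x_1)$.

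Otherwise $d\ge8$ and $2^\mu<\sqrt d<d-1$. For each $j\ge2$, record which of the $\mu$ points have their $j$th coordinate in $[0,\frac12)$. Two distinct indices $i,j\ge2$ have the same record. The function
$$F(x)=\psi_I(x_1)\,\psi_{[0,1/2)}(x_i)\,\psi_{[1/2,1)}(x_j)$$
then vanishes at all the points. In both cases (9) follows from (11).

If $s<27n$, then (10) follows from (9) with $\beta=0$. Otherwise put $u=\lfloor(s/(27n))^{1/3}\rfloor\ge1$. Take the box with half-length $nu$ in direction 1, half-length $u$ in the other variables of $F$, and no further active direction. It has at most $27nu^3\le s$ elements. By (9) with $\beta=3r$, the moduli of the coefficients outside it sum to at most $C_ru^{-3r}$, which gives (10). $\square$

Consider any deterministic method that takes at most $m$ exact samples, possibly choosing each point in view of the earlier values. Run it on the zero function and apply Lemma 5 to the points it selects. For every $a>0$, the inputs $aF$ and $-aF$ lead to the same points and the same output. Hence
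$$\max_{f=\pm aF}\|f-\widetilde f\|_\infty\ge a. \tag{12}$$

## 5. OPTIMAL RECOVERY IN HIGH DIMENSIONS

The two preceding sections combine into the main result.

**Theorem 1.** *Let $d\ge2$ and $s\ge3$.*

*(a) For every $q\ge1$ there are $m\le C_qs\ln(d+\ln s)$ points $t_1,\dots,t_m$ and a reconstruction map such that, for all $f\in A_1$ and all data $y_\ell=f(t_\ell)+\xi_\ell$,*
$$\|f-\widetilde f\|_{A_1}\le4\,\widetilde\sigma_{s,q}(f)+C_q\sqrt s\,\Big(\frac1m\sum_{\ell=1}^m|\xi_\ell|^2\Big)^{1/2}.$$

*(b) If a deterministic, possibly adaptive method uses at most $m$ exact samples and achieves $\|f-\widetilde f\|_\infty\le K\widetilde\sigma_s(f)$ for all $f\in A_1$, then*
$$m\ge(cs/K-1)\ln d .$$

*Proof.* Part (a) follows from Proposition 4 and (8). For (b), we use (12) with $a=1$ and (10) with $r=1$. They give $1\le CKn/s$, and $n\le2(1+m/\ln d)$. $\square$

We have $\|\cdot\|_\infty\le\|\cdot\|_{A_1}$, and $\ln(d+\ln s)\le2\ln d$ for $s\le2^d$. Theorem 1 therefore proves (2).

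The class of functions that this model approximates at rate $r>0$ is
$$\mathcal B_r:=\{f:\ \|f\|_{A_1}\le1,\ \ \widetilde\sigma_s(f)\le s^{-r}\text{ for all }s\in\mathbb N\}.$$
It contains every $f$ with $\sum_k|c_k(f)|\max_j(2|k_j|+1)^{\alpha_j}\le1$ for some positive $\alpha$ with $\sum_j\alpha_j^{-1}\le r^{-1}$. Indeed, the frequencies of weight at most $s^r$ then form a box in $\mathcal M_s$.

Let $\varepsilon_m(\mathcal B_r)$ be the infimum of the worst-case errors on $\mathcal B_r$ of deterministic methods that use at most $m$ exact samples.

**Theorem 2.** *Let $r>0$, $d\ge2$ and $1\le m\le2^d$. Then*
$$c_r\min\Big\{1,\frac{\ln d}m\Big\}^r\le\varepsilon_m(\mathcal B_r)\le C_r\min\Big\{1,\frac{\ln d}m\Big\}^r .$$
*This holds for errors in $A_1$ and in the uniform norm, with or without adaptivity. The lower bound holds for every $m\ge1$.*

*Proof.* By (9) and (10), the functions $\pm c_rn^{-r}F$ belong to $\mathcal B_r$. The lower bound follows from (12).

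For the upper bound, let $C\ge1$ be the constant of Theorem 1(a) for $q=1$. Put $s=\lfloor m/(2C\ln d)\rfloor\le2^d$. If $s\ge3$, that theorem gives error at most $4s^{-r}$ from at most $2Cs\ln d\le m$ samples. If $s<3$, then $m<6C\ln d$ and the output $0$ suffices. $\square$

Finally we return to the class $\mathcal A_r$ of [6]. It consists of the functions for which
$$|f|_r:=\inf_{\alpha_j>0,\ \sum_j\alpha_j^{-1}\le r^{-1}}\ \sum_k|c_k(f)|\prod_{j=1}^d(1+|k_j|)^{\alpha_j}$$
is finite. The estimate $\widetilde\sigma_s(f)\le C|f|_rs^{-r}$ stated in [6] cannot hold with $C$ independent of $d$. Indeed, $f=\sum_je^{2\pi ix_j}$ has $|f|_r\le d2^{rd}$, while $\widetilde\sigma_s(f)\ge1$ for $s<3^d$. This is why we allowed unions of boxes.

**Corollary 3.** *Let $d\ge2$ and $s\ge3$. There are $Cs\ln(d+\ln s)$ or fewer points and a reconstruction map such that*
$$\|f-\widetilde f\|_{A_1}\le4|f|_r\,s^{-r}\qquad\text{for all } r>0,\ f\in\mathcal A_r .$$
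*Conversely, let $r'>r>0$. Every deterministic method with at most $m$ samples has uniform error at least $c_{r,r'}(1+m/\ln d)^{-r'}$ on some $f$ with $|f|_r\le1$.*

*Proof.* Fix an admissible $\alpha$ and put $\theta_j=r/\alpha_j$, so that $\sum_j\theta_j\le1$. The frequencies of weight at most $s^r$ form the set
$$\Lambda=\Big\{k:\prod_j(1+|k_j|)^{1/\theta_j}\le s\Big\}.$$
Each $k\in\Lambda$ satisfies $1+|k_j|\le s^{\theta_j}$ for all $j$, and $1+|k_j|\le s^{\theta_j/2}$ for all but at most one $j$.

Partition the directions as follows. Each $j$ with $\theta_j>1/8$ forms its own group. The others are collected successively, and a group is closed as soon as its sum of $\theta_j$ exceeds $1/8$. This gives at most eight groups $J$, each of which is a singleton or has $\theta(J):=\sum_{j\in J}\theta_j\le1/4$.

Define the box $S_J$ by $1+|k_j|\le s^{\theta_j}$ for $j\in J$ and $1+|k_j|\le s^{\theta_j/2}$ otherwise. These boxes cover $\Lambda$. For integers $\nu\ge0$ we have $2\nu+1\le(1+\nu)^{8/5}$. Hence $\#S_J\le s^{\frac45(1+\theta(J))}\le s$ if $\theta(J)\le1/4$, and $\#S_J\le2s^{\theta_j+\frac45(1-\theta_j)}\le2s$ if $J=\{j\}$.

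Taking the infimum over $\alpha$ yields $\widetilde\sigma_{2s,8}(f)\le|f|_rs^{-r}$. Theorem 1(a) now gives the first assertion.

For the converse, take $F$ from Lemma 5 and put $\gamma=3/(1/r-1/r')$. Choose $\alpha_1=r'$, choose $\alpha_j=\gamma$ for the other variables of $F$, and choose $\alpha_j=\gamma d$ for the rest. This vector is admissible, and (9) with $\beta=\max\{r',\gamma\}$ gives $|F|_r\le C_{r,r'}n^{r'}$. The claim follows from (12). $\square$

For $s\le2^d$, the factor $\ln^4(s)$ can thus be deleted from the sample bound of [6]. Even on $\mathcal A_r$, the remaining bound $s\ln d$ cannot be replaced by $s^{1-\delta}\ln d$ for any $\delta>0$, although Corollary 3 does not determine the exact order for that class. For the box model itself and for $\mathcal B_r$, Theorems 1 and 2 leave only constant factors open in the stated ranges. We do not know whether the term $\ln s$ inside the logarithm in Theorem 1(a) is needed when $d$ is fixed and $s\to\infty$.
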